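# Min-degree constrained minimum spanning tree problem with random costs: optimum, duality gaps, and limits of formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the *Min-Degree Constrained Minimum Spanning Tree (md-MST)* problem on the complete graph with $n\to\infty$ nodes and independent exponential edge costs of mean 1. When the degree bound $d$ and the ratio $n/d$ both exceed a certain fixed power of $\log n$, the optimum is asymptotic to $d$, while the strengthened flow formulations of Almeida, Martins and de Souza give Linear Programming (LP) bounds asymptotic to $d/2$.

The main result is that, in this range, compact reformulation cannot reduce the gap. Any polynomial-size formulation whose constraints do not depend on the costs has, with high probability, a bound of at most $(1/2+o(1))d$. This remains true after polynomially many branchings on edge, arc or node variables. For $d=\lfloor n^a\rfloor$ with fixed $0<a<1$, both sizes may be as large as $\exp(n^{\Omega(1)})$. Independence from the costs is essential: for $n^{2/3}\ln n\le d=o(n)$, a polynomial-size model with cuts selected from the costs reaches $0.729d$.

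*Keywords:* degree constrained spanning trees; random costs; extended formulations; duality gap; branch-and-bound

## 1. Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes, with edge costs $c_e$, and let $d\ge3$ be an integer. A spanning tree is *feasible* if all its *central* (nonleaf) nodes have degree at least $d$. The *md*-MST problem asks for a feasible tree of least cost, and we denote that cost by $\mathrm{OPT}$.

Almeida et al. (2012) proposed flow formulations for this problem and found significant duality gaps on randomly generated instances, even after adding valid inequalities. They left open whether the cause lies in the problem or in the models. Further formulations were given by Akgün and Tansel (2010) and by Martinez and da Cunha (2014).

We address this question for independent exponential costs of mean 1, the setting in which the unconstrained optimum tends to $\zeta(3)$ (Frieze, 1985). When $d$ and $n/d$ are at least a suitable power of $\log n$, the relative gap of the strengthened flow models tends to 50%. We prove that no compact, cost-independent formulation does asymptotically better, whatever additional variables it uses, even within a branch-and-bound tree of polynomial size.

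The closest probabilistic analysis is that of Ahn et al. (1988). They found the same factor of two for the standard $k$-median relaxation under independent costs, and they proved lower bounds for branch-and-bound based on that relaxation. Section 2 follows their line of argument. For facility location with lower bounds, Kolliopoulos and Moysoglou (2013) obtained worst-case gaps for particular families of relaxations.

The study of arbitrary formulations goes back to Yannakakis (1991). Average-case size bounds are known for stable sets (Braun et al., 2016) and, closest to our main theorem, for random constraint satisfaction (Brown-Cohen and Raghavendra, 2020). We know of no such bound for the *md*-MST problem.

Our proof borrows three ideas:

- the decomposition of nonnegative functions into well-spread parts (Göös et al., 2016; Kothari et al., 2017);
- truncation to low degree, as in Barak et al. (2019), Brown-Cohen and Raghavendra (2020) and the preprint arXiv:2612.35578;
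- the difficulty that small LPs have with set disjointness (Fiorini et al., 2015).

The additional obstacle here is that a cheap tree is strongly correlated with the costs through its own edges. We handle this with a signed assignment rule and a conditional hypercontractive estimate.

Section 2 estimates the optimum and the flow bounds. Section 3 proves the main theorem. Section 4 gives cuts that overcome it for large $d$, and Section 5 concludes.

## 2. Bounding the optimum and the flow relaxations

Throughout, the costs are independent exponential variables of mean 1, and "whp" means with probability tending to 1 as $n\to\infty$. Fix a root $r$. A feasible tree is described by binary edge variables $w_e$, arc variables $x_{ij}$ (directed away from $r$) and node variables $k_i$ (equal to 1 at central nodes). By counting degrees, it has at most

$$K_0=\lfloor (n-2)/(d-1)\rfloor$$

central nodes (Almeida et al., 2012, Corollary 1).

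We will twice use the following fact. Given $K$ ordered nodes, join each node after the first to its nearest predecessor. The cost of this *backbone* is a sum of independent exponentials of rates $1,\dots,K-1$. It is therefore distributed as the maximum of $K-1$ exponentials of rate 1, and exceeds $t$ with probability at most $Ke^{-t}$.

**Proposition 1.** *If $d/\ln n\to\infty$ and $n/d\to\infty$, then $\mathrm{OPT}=(1+o(1))d$ whp.*

*Proof.* Fix a small $\varepsilon>0$. The central nodes of a feasible tree lie in some set $S$ of size $K_0$, so the tree costs at least $\sum_{j\notin S}\min_{i\in S}c_{ij}$. For fixed $S$, this is a sum of $n-K_0$ independent exponentials of rate $K_0$. It is below $(1-\varepsilon)d$ with probability $e^{-\Omega(n)}$, and there are only $e^{o(n)}$ choices of $S$.

Conversely, fix $K=\lfloor(1-\varepsilon)n/d\rfloor$ nodes, join them by a backbone, and attach every other node to the nearest of them. By the Chernoff bound, each receives at least $d$ leaves whp. The cost is whp at most $(1+o(1))n/K+2\ln n$. □

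The models *md*-SCF1, *md*-SCF2, *md*-SCF3, *md*-MCF1 and *md*-MCF2 of Almeida et al. (2012) will be called the *strengthened flow models*. Their LP relaxations have $x$ and $k$ between 0 and 1, and all imply

$$\sum_i x_{ij}=1\ \ (j\ne r),\qquad x_{ij}\le k_i\ \ (i\neq r),\qquad \sum_i k_i\le\frac{n-2}{d-1}.\tag{1}$$

**Proposition 2.** *Under the assumptions of Proposition 1, each strengthened flow model has LP bound at least $(1/2-o(1))d$ whp.*

*Proof.* Put $t=d/n$ and $\mu=\max_i\sum_{j\ne i}(t-c_{ij})_+$. Each of these sums has independent terms in $[0,t]$ and mean at most $td/2$, so $\mu\le(1+o(1))td/2$ whp. By (1),

$$\sum c_{ij}x_{ij}\ \ge\ t(n-1)-\sum(t-c_{ij})_+x_{ij}\ \ge\ t(n-1)-\Big(1+\frac{n-2}{d-1}\Big)\mu\ \ge\ \Big(\frac12-o(1)\Big)d.\qquad\square$$

## 3. The duality gap of general formulations

### 3.1. Formulations and branch-and-bound trees

A *formulation* is a system of linear equations and inequalities in $(w,x,k)$ and any further variables, such that the vector of every feasible tree extends to a solution. It may depend on $n$, $d$ and $r$, but not on the costs. Its *size* is the number of inequalities, and its *LP bound* is the infimum of $\sum_e c_ew_e$. Directed models are included through $w_{\{i,j\}}=x_{ij}+x_{ji}$.

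A *branch-and-bound tree* is a binary tree in which each inner node fixes one of the variables $w,x,k$ to 0 on one branch and to 1 on the other. It may depend on the costs in any way. Its *bound* is the least LP bound at its leaves, where an infeasible leaf counts as $+\infty$.

**Theorem 1.** *For every $\eta>0$ the following holds for all sufficiently large $n$. Let $L\ge\ln n$ be an integer, and suppose that*

$$L^{127}\le d\le n/L^{127}.$$

*Fix a formulation of size at most $e^L$. With probability at least $1-e^{-L^2}$, every branch-and-bound tree for it with at most $e^L$ leaves has bound at most $(1/2+\eta)d$.*

The exponent 127 has not been optimized. Taking $L=\lceil\ln^2n\rceil$ and a tree with one leaf, and using Section 2, we obtain the following corollary.

**Corollary 1.** *Let $\ln^{255}n\le d\le n/\ln^{255}n$. For every polynomial-size formulation, the relative gap $(\mathrm{OPT}-\mathrm{LP})/\mathrm{OPT}$ is at least $1/2-o(1)$ whp. For the strengthened flow models it is $1/2+o(1)$ whp.*

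By a union bound, choosing the best root after seeing the costs does not change this conclusion.

The idea of the proof is as follows. Choose about $n/d$ central nodes at random, and call one *close* to a node $j$ if the edge between them costs less than about $d/n$. On average $j$ has one close central node, at mean cost about $d/(2n)$. However, it has exactly one only with probability about $1/e$. We pretend that this almost always happens, by giving that assignment a weight near $e$ and a fallback assignment a negative weight. To expose the negative weight one must verify that no other central node is close, and a small LP cannot do so.

Fix $0<\varepsilon<1/10$. Below, $n$ is large in terms of $\varepsilon$, and constants in $\Omega(\cdot)$ may depend on $\varepsilon$. Set

$$\alpha=\varepsilon^2,\qquad D=L^3,\qquad M=L^7,\qquad \rho=M^5,\qquad b=M^{18}.$$

Let $K$ be the largest multiple of $M$ not exceeding $(1-4\varepsilon)n/d$. Then $K\sim(1-4\varepsilon)n/d$ and $Kb\le n/L$.

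### 3.2. A signed assignment rule

Consider $K$ *slots*, each with its own $b$ *candidates*, and a set of *clients*. Divide the slots into $M$ equal *groups*. For each client $j$ and candidate $i$, let $a_{ji}$ be an independent exponential of rate $1-\varepsilon$. The *column* of $i$ is $(a_{ji})_j$. Write $A$ for the whole array, $A_h$ for the columns of group $h$, and $A_I=(A_h)_{h\in I}$. Define $\tau$ by $\Pr(a_{ji}\le\tau)=1/K$, so that $\tau\sim1/((1-\varepsilon)K)$.

A *plan* $y=(s,\beta)$ selects a candidate $s_p$ in each slot $p$ and gives each client $j$ a label $\beta_j\in\{0,1,\dots,K\}$. In a *random plan* these choices are independent. Each $s_p$ is uniform, and each $\beta_j$ equals 0 with probability $\alpha$ and is otherwise a uniform slot.

Let $y_0$ be the set of clients with label 0. Let $y_h$ record, for each slot of group $h$, its selected candidate and the clients labelled with it. We write $y_I=(y_0,(y_h)_{h\in I})$, so $y_0$ is always included. Finally, $s_I$ denotes the selections in the groups $I$, and $Z_I$ their columns, indexed by slot.

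Draw $A$ and $s$ independently, and call slot $p$ *close* to $j$ if $a_{js_p}\le\tau$. Put $\theta=1-1/K$ and $\lambda=(1-\alpha)\theta^{1-K}$. Given $(A,s)$, weight the label vectors by the product over clients of the following signed weights:

- If exactly one slot is close to $j$, that slot has weight $\lambda$ and label 0 has weight $1-\lambda$.
- Otherwise, label 0 has weight 1.

Let $P_I$ be the signed law of $(A_I,y)$ obtained by integrating out the groups outside $I$. We write $\mathbb E_I$ for integration against it. Unsubscripted expectations and norms refer to the original laws of $(A,s)$ and of a random plan.

**Lemma 1.** *For $|I|\le2D$, the $P_I$ are consistent probability distributions. Under $P_I$, the plan $y$ is a random plan, $(A_I,s)$ has its original law, and the labels depend on $(A_I,s)$ only through $Z_I$. Moreover:*

*(a) for every function $g$ of the plan, $\mathbb E_I[g\mid A_I,y_I]=\mathbb E[g\mid y_I]$;*

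*(b) given $(A_I,s)$, the indicators $X_j=\mathbf 1[\beta_j=0]$ determine $y_I$, and each $X_j$ is either constant or takes both values with probability at least $\alpha/2$.*

*Proof.* The groups $I$ contain $u=|I|K/M$ slots. Since the rows of $A$ are independent, the weights remain a product over clients after integration. For one client they are as follows, with the remaining weight on label 0.

| Close slots in the groups $I$ | Weights on nonzero labels |
|---|---|
| none | $(1-\alpha)\theta^{-u}/K$ on each slot outside $I$ |
| exactly one | $(1-\alpha)\theta^{1-u}$ on that slot |
| two or more | none |

As $u/K\le2D/M=o(1)$, label 0 has weight $\alpha+o(1)$ in the first two cases. Thus all weights are nonnegative, and (b) follows from the table. Consistency holds by construction, and $I=\emptyset$ gives the law of a random plan. The table also shows that the density of $P_I$ with respect to the product of the laws of $A_I$ and $y$ depends only on $(A_I,y_I)$. This gives (a). □

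Let $f=\sum_J\hat f_J$ be the orthogonal Efron–Stein decomposition of a function $f(A)$ with respect to the groups (O'Donnell, 2014, Chapter 8). Thus $\hat f_J$ depends only on $A_J$ and has mean zero in each $A_h$, $h\in J$. Define

$$W(f,g)=\sum_{|J|\le2D}\mathbb E_J[\hat f_J(A)\,g(y)],$$

and extend $W$ linearly to sums of products $f(A)g(y)$. Consistency gives

$$W(f,1)=\mathbb Ef,\qquad W(1,g)=\mathbb Eg,\qquad W(f,g)=\mathbb E_{\{h\}}[fg]\ \text{ if $f$ depends only on $A_h$}.\tag{2}$$

**Lemma 2.** *If $\varphi(A_J)$ has mean zero in each $A_h$, $h\in J$, then $\|\mathbb E[\varphi\mid s_J,Z_J]\|_2\le b^{-|J|/2}\|\varphi\|_2$.*

*Proof.* Decompose $\varphi$ orthogonally with respect to individual columns. Each nonzero component involves a column from every group in $J$. For fixed $s_J$, conditioning on $Z_J$ retains exactly the components whose columns are all selected. A given component is therefore retained with probability at most $b^{-|J|}$. □

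By Lemma 1, we may replace $\hat f_J$ by $\mathbb E[\hat f_J\mid s_J,Z_J]$ in $\mathbb E_J[\hat f_Jg]$. The Cauchy–Schwarz inequality then gives

$$|\mathbb E_J[\hat f_Jg]|\le M^{-9|J|}\|f\|_2\|g\|_2,\qquad\text{and hence}\qquad |W(f,g)|\le2\|f\|_2\|g\|_2.\tag{3}$$

### 3.3. Near nonnegativity on products

We now show that $W$ is almost nonnegative on every product of bounded nonnegative functions. The first tool is a hypercontractive inequality.

**Lemma 3.** *Let $0<\gamma\le1$ and $\kappa>0$, and let $(X_j,R_j)$ be finitely many independent pairs with $X_j\in\{0,1\}$. Suppose that each $X_j$ is constant or takes both values with probability at least $\kappa$, and that $\operatorname{Var}(\mathbb E[X_j\mid R_j])\le\gamma\kappa^2/4$. Then every $g\ge0$ satisfies*

$$\|\mathbb E[g(X)\mid R]\|_2\le\|g(X)\|_{1+\gamma}.$$

*Proof.* Consider a single pair with $X$ nonconstant. Normalize $\mathbb Eg=1$ and put $\Delta=g(1)-g(0)$. Then $0\le g\le1/\kappa$ and $\operatorname{Var}g\ge\kappa\Delta^2/2$. The second derivative of $t^{1+\gamma}$ is at least $\gamma\kappa$ on $(0,1/\kappa]$, so

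$$\|g\|_{1+\gamma}^2\ge\mathbb Eg^{1+\gamma}\ge1+\gamma\kappa^2\Delta^2/4\ge1+\Delta^2\operatorname{Var}(\mathbb E[X\mid R])=\|\mathbb E[g\mid R]\|_2^2.$$

For several pairs, apply this one coordinate at a time. Since $1+\gamma\le2$, Minkowski's integral inequality permits the required exchange of the two norms. □

The next definitions apply to $\xi=A$, with $\xi_0$ constant, and to $\xi=y$. In both cases $\xi_I$ includes $\xi_0$. A function $f(\xi)\ge0$ is *$I$-spread* if

$$\mathbb E[f\mid\xi_{I\cup J}]\le\rho^{|J|}\,\mathbb E[f\mid\xi_I]\quad\text{for every $J$ disjoint from $I$}.$$

Put $\Phi_I(f)=\mathbb E\sqrt{\mathbb E[f\mid\xi_I]}$. This quantity is nondecreasing in $f$ and, by Jensen's inequality, nonincreasing in $I$. If $f\le1$, then $\|f\|_2^2\le\Phi_I(f)$.

**Lemma 4.** *If $|I|\le D$, and $f(A)$ and $g(y)$ are $I$-spread with values in $[0,1]$, then $W(f,g)\ge-2M^{-8D}$.*

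*Proof.* For $J$ disjoint from $I$, let $F_J=\sum_{I'\subseteq I}\hat f_{I'\cup J}$. This is the $J$-component of $f$ when $A_I$ is held fixed. By consistency and (3),

$$W(f,g)\ \ge\sum_{J\cap I=\emptyset,\ |J|\le D}\mathbb E_{I\cup J}[F_Jg]\ -\ M^{-8D},\tag{4}$$

since every omitted component involves more than $D$ groups.

Write $\bar f=\mathbb E[f\mid A_I]$, $\bar g=\mathbb E[g\mid y_I]$ and $m=\mathbb E_I[\bar g\mid A_I,s]$. The variable $m$ lies in $[0,1]$ and depends only on $(A_I,s_I)$. By Lemma 1(a), the term $J=\emptyset$ of (4) is $v=\mathbb E[\bar fm]\ge0$.

Now fix $J\ne\emptyset$ and put $\tilde F=\mathbb E[F_J\mid A_I,s_J,Z_J]$. As $f$ is spread,

$$\mathbb E[F_J^2\mid A_I]\le\mathbb E\big[\mathbb E[f\mid A_{I\cup J}]^2\mid A_I\big]\le\rho^{|J|}\bar f^2.$$

Lemma 2 therefore gives

$$\mathbb E[\tilde F^2\mid A_I,s_I]\le(\rho/b)^{|J|}\bar f^2.\tag{5}$$

The labels do not depend on unselected columns, so $\mathbb E_{I\cup J}[F_Jg]=\mathbb E_{I\cup J}[\tilde Fg]$. By Lemma 1(a), we may then replace $g$ by $\mathbb E[g\mid y_{I\cup J}]$, which lies between 0 and $\rho^{|J|}\bar g$. Hence

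$$|\mathbb E_{I\cup J}[F_Jg]|\le\rho^{|J|}\,\mathbb E[\,|\tilde F|\,H\,],\qquad\text{where } H=\mathbb E_{I\cup J}[\bar g\mid A_I,s,Z_J].\tag{6}$$

To bound $H$, condition on $(A_I,s)$. By Lemma 1(b), $\bar g$ is a function of the indicators $X_j$. Let $R_j$ be row $j$ of $Z_J$. The pairs $(X_j,R_j)$ are independent under $P_{I\cup J}$. The conditional mean of $X_j$ given $R_j$ is constant outside the event that $j$ has a close slot in the groups $J$. That event has probability at most $D/M$, so this conditional mean has variance at most $D/M$.

Lemma 3 thus applies with $\kappa=\alpha/2$ and $\gamma=16D/(\alpha^2M)$. Since $\bar g\le1$, it yields

$$\mathbb E[H^2\mid A_I,s]^{1/2}\le m^{1/(1+\gamma)}\le m^{1-\gamma}\le2\big(m+2^{-1/\gamma}\big).\tag{7}$$

The last step follows by considering the cases $m\ge2^{-1/\gamma}$ and $m<2^{-1/\gamma}$.

Apply the Cauchy–Schwarz inequality in (6), conditionally on $(A_I,s_I)$. From (5), (7) and $\rho^3/b=M^{-3}$ we get

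$$|\mathbb E_{I\cup J}[F_Jg]|\le2M^{-3|J|/2}\big(v+2^{-1/\gamma}\big).$$

Since $\sum_{J\neq\emptyset}M^{-3|J|/2}\le(1+M^{-3/2})^M-1\le1/2$, inequality (4) gives $W(f,g)\ge-2^{-1/\gamma}-M^{-8D}$. Finally, $1/\gamma=\alpha^2L^4/16\ge8D\log_2M$ for large $n$. □

**Lemma 5.** *Given $I$, every $f(\xi)$ with values in $[0,1]$ is a sum $f^\emptyset+\sum_Jf^J$ of nonnegative functions, over the nonempty sets $J$ disjoint from $I$, such that $f^\emptyset$ is $I$-spread and*

$$\Phi_{I\cup J}(f^J)\le2\rho^{-|J|/2}\,\Phi_I(f).$$

*Proof.* Run through the sets $J$ cyclically, infinitely often. Let $\varphi_t$ be what remains of $f$ before step $t$, and let $m_t=\mathbb E[\varphi_t\mid\xi_I]$. At a step for $J$, move into $f^J$ the restriction of $\varphi_t$ to the event $\mathbb E[\varphi_t\mid\xi_{I\cup J}]>\rho^{|J|}m_t$. Afterwards, $\mathbb E[\varphi_{t+1}\mid\xi_{I\cup J}]\le\rho^{|J|}m_t$. The decreasing limit $f^\emptyset$ of the $\varphi_t$ is therefore $I$-spread.

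Let $e_t$ be the conditional mean of the moved part given $\xi_{I\cup J}$. It is either zero or greater than $\rho^{|J|}m_t$. Nothing moves where $m_t=0$, and elsewhere

$$\mathbb E[\sqrt{e_t}\mid\xi_I]\le\frac{m_t-m_{t+1}}{\sqrt{\rho^{|J|}m_t}}\le2\rho^{-|J|/2}\big(\sqrt{m_t}-\sqrt{m_{t+1}}\big).$$

Sum over the steps for $J$ and use the subadditivity of the square root. □

**Proposition 3.** *All functions $f(A)$ and $g(y)$ with values in $[0,1]$ satisfy $W(f,g)\ge-2^{-D}$.*

*Proof.* Start from the triple $(\emptyset,f,g)$. For a triple $(I,f,g)$ with $|I|\le D$, apply Lemma 5 to both functions and write

$$fg=f^\emptyset g^\emptyset+\sum_Jf^Jg+\sum_Jf^\emptyset g^J.$$

Keep the first product, and continue with the triples $(I\cup J,f^J,g)$ and $(I\cup J,f^\emptyset,g^J)$. Stop at triples with $|I|>D$.

At most $(3M)^t$ triples have $|I|=t$. Indeed, a triple is specified by listing its groups in order of addition and marking whether each continues a set $J$, starts one for $f$, or starts one for $g$.

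By induction, each triple satisfies $\Phi_I(f)\Phi_I(g)\le(4/\rho)^{|I|/2}$. By (3), it then satisfies $|W(f,g)|\le2(4/\rho)^{|I|/4}$. Use this for the stopped triples, and Lemma 4 for the kept products. The original value of $W$ is at least

$$-2M^{-8D}\sum_{t\le D}(3M)^t-2\sum_{t>D}\big(3\sqrt2\,M^{-1/4}\big)^t\ \ge\ -2^{-D}.\qquad\square$$

### 3.4. From plans to trees

To allow for branching, we prescribe a small part of the tree. Fix a feasible tree $T^*$ and a set $Y$ of at most $4L$ nodes that contains $r$ and one of its neighbors in $T^*$. A feasible tree *agrees with $T^*$ on $Y$* if it has the same values of all variables $w,x,k$ whose indices lie within $Y$.

**Proposition 4.** *Let $\eta$, $n$, $L$ and $d$ be as in Theorem 1. Fix a linear system with at most $e^L$ inequalities, such that every feasible tree agreeing with $T^*$ on $Y$ extends to a solution. Its LP bound exceeds $(1/2+\eta)d$ with probability at most $2^{-L^3/2}$.*

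*Proof.* Partition $V\setminus Y$ into a set $U$ of $Kb$ candidates, a reserve $Q$ of $\lceil\varepsilon n\rceil$ nodes, and $(1-\varepsilon-o(1))n$ clients. Generate each client–candidate cost as $c_{ji}=\min(a_{ji},a'_{ji})$, where $a'_{ji}$ is an independent exponential of rate $\varepsilon$. Let $\omega$ consist of the $a'_{ji}$ and the costs of all other edges. It is independent of $A$.

*The tree of a plan.* Given $\omega$, build a tree $T(y)$ without looking at $A$:

1. Join $s_1,\dots,s_K$ by a backbone.
2. Attach each client with label $p\neq0$ to $s_p$. Attach each client with label 0 to the selected candidate minimizing $a'$.
3. Keep the forest $T^*[Y]$. Split $Q$ into nearly equal parts, one for each node of $Y$. Give each node of $Y$ that is central in $T^*$ the $d$ nearest nodes of its part as leaves.
4. Attach every unused node of $U\cup Q$, and one node from each component of $T^*[Y]$, to its nearest selected candidate. In the component of $r$, use a node that is central in $T^*$. In any other component, use the node closest to $r$ along $T^*$.

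A leaf of $T^*$ used in step 4 is isolated in $T^*[Y]$, so it remains a leaf. Step 4 also preserves the orientations inside $Y$. Hence $T(y)$ is feasible and agrees with $T^*$ on $Y$ whenever every slot is the label of at least $d$ clients.

Let $C(y)$ be the cost of $T(y)$ when the edges of clients with nonzero labels are omitted and those of the other clients are charged at $a'$. Call $y$ *good* if every slot is the label of at least $d$ clients and $C(y)\le15\varepsilon d$. Call it *bad* otherwise.

For independent $\omega$ and $y$, each of the following holds except with probability $e^{-\Omega(d)}$, by the backbone estimate and Chernoff bounds.

- Every slot has at least $d$ clients, since the mean number is at least $(1+2\varepsilon)d$.
- The backbone and the forest $T^*[Y]$ each cost at most $\varepsilon d$.
- The leaves of step 3 cost at most $\varepsilon d$ in total. Indeed, the expected number of edges of cost at most $\varepsilon/|Y|$ from a node to its part is $\Omega(n/L^2)$, which far exceeds $d$.
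- Step 4 attaches at most $2\varepsilon n$ nodes, at exponential costs of rate $K$. Its total is at most $3\varepsilon n/K\le6\varepsilon d$.
- At most $2\varepsilon^2n$ clients have label 0, at exponential costs of rate $\varepsilon K$. Their total is also at most $6\varepsilon d$.

Consequently,

$$\mathbb E_\omega\Pr_y(y\text{ is bad})\le e^{-\Omega(d)}.\tag{8}$$

*An expansion of the cost.* Put $a^-_{ji}=a_{ji}\mathbf 1[a_{ji}\le\tau]$ and $\sigma=(1+\varepsilon)n\tau/(2K)$. Call $A$ *regular* if all its entries are at most $n$ and $\sum_ja^-_{ji}\le\sigma$ for every candidate $i$. Since $\mathbb Ea^-_{ji}\le\tau/(2K)$, the array is regular except with probability $e^{-\Omega(d)}$. Set

$$B=K\sigma+15\varepsilon d=\Big(\frac{1+\varepsilon}{2(1-\varepsilon)(1-4\varepsilon)}+15\varepsilon+o(1)\Big)d,$$

and choose $\varepsilon$ so that $B+1\le(1/2+\eta)d$ for large $n$.

Now fix $\omega$. Let $\chi_i(y)$ indicate that $i$ is selected. Let $\chi_{ji}(y)$ indicate that client $j$ is attached to $i$ with a nonzero label, and let $\chi'_{ji}(y)$ indicate the same with label 0. Define

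$$\Lambda(A,y)=\sum_{j,i}\min(a_{ji},n)\,\mathbf 1[a_{ji}>\tau]\,\chi_{ji}(y).$$

Then $0\le\Lambda\le n^2$. Under $P_{\{h\}}$, a client labelled with a slot of group $h$ is close to that slot. By (2), it follows that $W(\Lambda)=0$.

For regular $A$ and good $y$ we have the identity

$$\begin{aligned}B+\Lambda-c(T(y))={}&\big(15\varepsilon d-C(y)\big)+\sum_i\Big(\sigma-\sum_ja^-_{ji}\Big)\chi_i\\&+\sum_{j,i}\Big[a^-_{ji}(\chi_i-\chi_{ji})+(a_{ji}-c_{ji})\chi_{ji}+(a'_{ji}-c_{ji})\chi'_{ji}\Big].\end{aligned}\tag{9}$$

Its right-hand side is a sum of $O(n^2)$ *nonnegative products*, meaning terms $f(A)g(y)$ with $f,g\ge0$.

*LP duality.* Let $\mathcal A$ be the set of regular arrays for which the LP bound is at least $B+1$. For each good $y$, fix a solution of the system extending $T(y)$, and let $g_t(y)\ge0$ be its slack in inequality $t$. By Farkas' lemma, there are multipliers $f_t(A)\ge0$ such that

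$$c(T(y))-B-1=f_0(A)+\sum_tf_t(A)g_t(y)\qquad(A\in\mathcal A,\ y\text{ good}).\tag{10}$$

Taking the multipliers of least norm makes them measurable in $A$.

Adding (9) and (10) shows that $\mathbf 1_{\mathcal A}\mathbf 1_{\rm good}(\Lambda-1)$ is a sum of $e^L+O(n^2)$ nonnegative products. Each is at most $n^2$, because their sum is. The function

$$\Lambda-\mathbf 1_{\mathcal A}+\mathbf 1_{\rm bad}=\mathbf 1_{\mathcal A}\mathbf 1_{\rm good}(\Lambda-1)+\mathbf 1_{\mathcal A^c}\Lambda+\mathbf 1_{\mathcal A}\mathbf 1_{\rm bad}\Lambda+\mathbf 1_{\mathcal A^c}\mathbf 1_{\rm bad}$$

is therefore also a sum of $e^L+O(n^2)$ nonnegative products bounded by $n^2$. Each can be written as $n^2fg$, with $f$ and $g$ taking values in $[0,1]$. Applying $W$, and using (2) and Proposition 3, gives

$$\Pr(\mathcal A)\le\Pr(y\text{ is bad})+\big(e^L+O(n^2)\big)n^2\,2^{-D}.$$

Average over $\omega$, use (8), and add the probability that $A$ is not regular. As $n\le e^L$, the total is at most $e^{-\Omega(d)}+e^{O(L)}2^{-L^3}\le2^{-L^3/2}$. □

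*Proof of Theorem 1.* Let $\Sigma$ be a set of at most $3L/2$ fixings that is satisfied by some feasible tree $T^*$. Form a system $F_\Sigma$ by adding to the formulation, as equations, all fixings that hold for every feasible tree satisfying $\Sigma$. This system does not depend on the costs.

Proposition 4 applies to $F_\Sigma$, with $Y$ consisting of the nodes named in $\Sigma$, the root, and one of its neighbors in $T^*$. There are $e^{O(L^2)}$ sets $\Sigma$. Hence, with probability at least $1-e^{-L^2}$, all the systems $F_\Sigma$ have bound at most $(1/2+\eta)d$.

Take any branch-and-bound tree with at most $e^L$ leaves, and descend from its top. If only one child admits a feasible tree, move to that child. If both do, move to a child with the fewest leaves below it and record the fixing in $\Sigma$. At most $\log_2e^L\le3L/2$ fixings are recorded. Every unrecorded fixing on the path holds for all feasible trees satisfying the earlier recorded ones. The LP at the final leaf is thus a relaxation of $F_\Sigma$, and its bound is at most $(1/2+\eta)d$. □

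## 4. Cuts that depend on the costs

Theorem 1 does not cover inequalities selected from a much larger family after the costs are known. For large $d$, such inequalities do better.

Fix an odd integer $\ell\ge3$. For $I\subseteq V\setminus\{r\}$ with $1\le|I|\le\ell$, let a variable $z_I\ge0$ indicate that all nodes of $I$ are central. For $0\le\nu\le K_0$, let $u_\nu\ge0$ indicate that exactly $\nu$ nodes other than $r$ are central. Add to a strengthened flow model the equations

$$\sum_\nu u_\nu=1,\qquad\sum_{|I|=q}z_I=\sum_\nu\binom\nu q u_\nu\quad(1\le q\le\ell).\tag{11}$$

For $j\ne r$ and $N\subseteq V\setminus\{j,r\}$, consider the Bonferroni inequality

$$\sum_{i\in N}x_{ij}\ \le\sum_{I\subseteq N,\ 1\le|I|\le\ell}(-1)^{|I|+1}z_I.\tag{12}$$

It is valid. If $N$ has no central node, both sides vanish. If it has $\nu\ge1$ central nodes, the right-hand side equals $1+\binom{\nu-1}{\ell}$.

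We impose (12) only when $N$ is an initial segment of $V\setminus\{j,r\}$, ordered by cost from $j$. This adds fewer than $n^2$ cuts to a model of polynomial size. Put

$$p_\ell(t)=\sum_{q=0}^\ell\frac{(-t)^q}{q!},\qquad\psi_\ell=\max_{t\ge0}\int_0^tp_\ell(v)\,dv.$$

Then $\psi_3>0.729$. Also $\psi_\ell\to1$ as $\ell\to\infty$, since $p_\ell(t)\le e^{-t}$ and $p_\ell(t)\to e^{-t}$ uniformly on bounded intervals.

**Theorem 2.** *If $\ell\ge3$ is a fixed odd integer and $n^{1-1/\ell}\ln n\le d=o(n)$, then this model has LP bound at least $(\psi_\ell-o(1))d$ whp.*

*Proof.* Fix $t>0$, and let $N_j=\{i\ne j,r:\ c_{ij}\le td/n\}$. A set $I\subseteq V\setminus\{r\}$ of size $q\le\ell$ lies in a binomial number of the sets $N_j$, with mean $(1+o(1))n(td/n)^q=\Omega(\ln^3n)$. Whp all these numbers are within a factor $1+o(1)$ of their means.

Sum (12) over $j$ with $N=N_j$. By (11), $(d/n)^q\sum_{|I|=q}z_I=O(1)$. Moreover, $(d/n)^q\binom\nu q=(\nu d/n)^q/q!+o(1)$ uniformly for $\nu\le K_0$. Every LP solution therefore satisfies

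$$\frac1n\sum_{j\ne r}\sum_{i\in N_j}x_{ij}\le\sum_\nu u_\nu\big(1-p_\ell(t\nu d/n)\big)+o(1)\le1-p_\ell(t)+o(1).$$

The last step uses $\nu d/n\le1+o(1)$ and $p_\ell'=-p_{\ell-1}<0$.

Whp only $O(d)=o(n)$ arcs leaving $r$ have cost at most $td/n$. The total $x$-weight is $n-1$, so the weight on arcs of cost greater than $td/n$ is at least $(p_\ell(t)-o(1))n$.

This weight is nonincreasing in $t$, and the objective is $d/n$ times its integral over $t$. Applying the estimate on an arbitrarily fine fixed grid proves the result. □

## 5. Conclusions

For independent exponential costs and $\ln^{255}n\le d\le n/\ln^{255}n$, the strengthened flow models of Almeida et al. (2012) are asymptotically as strong as any compact cost-independent formulation. Yet they certify only half of the optimum. Additional variables, a better root and polynomially many branchings on the design variables all leave this fraction unchanged. For large $d$, the cuts (12) improve it, and as $\ell$ grows they bring it arbitrarily close to 1 in the ranges of Theorem 2.

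These results are asymptotic. They do not cover fixed $d$, or the Euclidean instances tested by Almeida et al. Two questions remain: whether the factor of two persists for all compact formulations when $d$ tends to infinity arbitrarily slowly, and whether any polynomial-time lower bound improves on it when $d$ is much smaller than $\sqrt n$.
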